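# Policy Learning for Contextual MDPs Does Not Reduce to Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a contextual MDP can be learned through an ERM oracle for a class of policies, as a contextual bandit can. The answer is negative, even when the dynamics are known and context-free and the class contains a policy that is optimal at every state. Polynomially many episodes then suffice statistically. Yet every learner that makes polynomially many calls to a classification oracle needs $|A|^{2H}/\mathrm{poly}(|A|,H)$ episodes, and this is tight. An exponential bound persists under a constant action gap. An oracle that jointly optimizes any $k$ layers gives a polynomial reduction when $k=\Omega(H)$, and does not when $k=o(H/\log^5H)$. If sparse parities with noise are hard, no polynomial-time learner exists even when each optimal action copies one bit of the context.

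**Keywords:** Reinforcement Learning, Contextual MDP, Oracle Complexity, Lower Bounds

## 1 Introduction

In a contextual MDP (CMDP), each episode begins with a context, such as a patient's record, which determines the MDP played in that episode. There are few states but a huge number of contexts, so the learner must generalize. Levy and Mansour (2022) proposed leaving this generalization to supervised learning. Their algorithms fit rewards and dynamics with an empirical risk minimization (ERM) oracle, one state-action pair or one layer at a time.

Contextual bandits admit a second reduction, which needs no model of the rewards. The learner specifies a class of decision rules and calls a cost-sensitive classification oracle (Agarwal et al., 2014). This is attractive because the right treatment may follow a simple rule even when the outcomes do not.

We ask whether this second reduction extends to CMDPs, under very favorable conditions. The dynamics are known and independent of the context, so exploration is trivial. Each layer has its own class of decision rules, which contains a rule that is optimal for every context and state. With infinite data, $H$ oracle calls in backward order find an optimal policy. With unlimited computation, polynomially many episodes suffice. The question is whether both resources can be polynomial at once.

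**Our contributions.** We prove that they cannot. The bounds hold for all algorithms, including improper ones, and for exact oracles that minimize arbitrary objectives. Table 1 lists them. Here $H$ is the horizon, $W$ the number of states per layer, $N$ the size of each class and $\epsilon$ the accuracy.

The first row shows that Policy Search by Dynamic Programming (PSDP) with uniformly random exploration is, up to $\mathrm{poly}(|A|,H)$, the best possible reduction to classification in the worst case. The third row shows that a polynomial reduction must hand a nearly constant fraction of the layers to the oracle in a single call.

| Oracle | Episodes necessary | Episodes sufficient |
|---|---|---|
| One layer | $\lvert A\rvert^{2H}\epsilon^{-2}\ln N/(\lvert A\rvert H)^4$ | $H^3\lvert A\rvert^{2H}\epsilon^{-2}\ln(NH)$ |
| One layer; constant gap, $W$, $\lvert A\rvert$, $\epsilon$ | $(4/3)^H\ln N$ | $2^{O(H)}\ln N$ |
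| Any $k$ layers jointly | $\exp\big(\Omega((H/(k\log H))^{1/4})\big)\ln N$ | $W^{2\lceil H/k\rceil}\lvert S\rvert^2\lvert A\rvert^2H\epsilon^{-2}\ln N$ |

*Table 1: Our results, up to constant factors. The lower bounds allow $N^{1/6}/k$ oracle calls, which is exponential in $\ln N$.*

The obstacle is not an artifact of the oracle model. Theorem 13 gives a computational lower bound for explicit classes of polynomial size, for which ERM is trivial.

## 2 Related Work

**Contextual MDPs.** The model is due to Hallak et al. (2015). After Levy and Mansour (2022), offline-oracle algorithms reached $\sqrt T$ regret without structural assumptions (Qian et al., 2024), and then nearly minimax rates (Levy et al., 2026a,b). These works use classes of rewards and dynamics. We show that a realizable class of policies cannot take their place.

**Reductions to classification.** This line includes Conservative Policy Iteration (Kakade and Langford, 2002), PSDP (Bagnell et al., 2003) and the reduction of Langford and Zadrozny (2005). The usual polynomial guarantees require the class to contain good responses to the learner's own imperfect policies.

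The closest earlier result is by Krishnamurthy et al. (2025). Without that completeness condition, they show that errors compound exponentially in the first two algorithms, when these use a worst-case approximate oracle. Their examples are tabular, and other algorithms solve them. Our bounds apply to every algorithm. The information-theoretic bounds in that paper and in Jia et al. (2023) concern problems with no sample-efficient learner, whereas ours are statistically easy.

**Computational barriers.** Dann et al. (2018) show that OLIVE is not oracle-efficient, and Kane et al. (2022) prove hardness for linear value functions. Golowich et al. (2024) and Rohatgi and Foster (2025) separate reinforcement learning from regression in block MDPs, where the learner must explore unknown dynamics. In our instances only credit assignment is hard.

**Techniques.** Signals that shrink geometrically with depth appear in Weisz et al. (2021), and Wang et al. (2021) add a constant gap to that result. Hiding a good hypothesis from an optimization oracle is in the spirit of Hazan and Koren (2016). The weights in Section 5 are a smooth dual witness for the approximate degree of OR (Nisan and Szegedy, 1994). Such witnesses are used for secret sharing by Bogdanov et al. (2016) and Bogdanov and Williamson (2017). Our upper bounds are variants of the standard PSDP analysis.

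## 3 Preliminaries and Notations

**Contextual MDP.** The state space $S$ consists of layers $S_1=\{s_1\},S_2,\dots,S_H$, each of size at most $W$, the *width*. The action set is $A$. In each episode a context $c\sim\mathcal D$ is drawn from a finite set $\mathcal C$ and revealed. Playing $a$ at $s$ gives an independent reward in $[0,1]$ with mean $r^c(s,a)$, and a next state drawn from $P(\cdot|s,a)$. Unless stated otherwise, $P$ is known and context-free.

**Policies and values.** A context-dependent policy maps $(c,s)$ to a distribution over actions. We write $V^\pi_c,Q^\pi_c$ for its value functions and $V^\star_c,Q^\star_c$ for the optimal ones. The CMDP has *gap* $\Delta$ if at every $(c,s)$ one action exceeds all others in $Q_c^\star$ by at least $\Delta$.

**Policy classes and realizability.** Layer $h$ has a class $\Pi_h$ of at most $N$ maps $\mathcal C\times S_h\to A$, and $\Pi=\prod_h\Pi_h$. An instance is *realizable* if some $\pi^\star\in\Pi$ satisfies $V_c^{\pi^\star}(s)=V_c^\star(s)$ for all $c$ and $s$.

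**Oracle of order $k$.** A call specifies a set $L$ of at most $k$ layers and an arbitrary real objective on tuples $(\pi_h)_{h\in L}$. The oracle returns an exact minimizer over $\prod_{h\in L}\Pi_h$. Ties are broken by a fixed order on all tuples of maps.

Cost-sensitive classification, which minimizes $\sum_i\mathrm{cost}_i(\pi_h(c_i,s_i))$, has order one. Since $\Pi$ is a product, a classification call on all of $\Pi$ amounts to $H$ calls of order one.

**Learning objective.** The learner knows $P$, $\mathcal D$ and $N$. Outside Section 6, it accesses $\Pi$ only through the oracle and has unlimited computation. It *$\epsilon$-learns* if, on every realizable instance with dynamics $P$, it outputs with probability at least $2/3$ a policy $\widehat\pi$ with
$$\mathbb E_{c\sim\mathcal D}[V_c^\star(s_1)-V_c^{\widehat\pi}(s_1)]\le\epsilon .$$
The output need not lie in $\Pi$.

## 4 Single-Layer Oracles

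This section treats oracles of order one and develops the tools used in the later sections.

**Our approach.** A reward that is a product of two mean-zero signals, one for each of two decisions, says nothing about either decision alone. However, it breaks realizability, because after a wrong first decision it pays to be wrong again. We restore realizability with an incentive for the second decision. We hide that incentive by multiplying it with a signal for a third decision, and so on. Each incentive can be smaller than the previous one, so the last, which is not hidden, is exponentially small.

**Templates.** A *template* consists of dynamics $P$ and a finitely supported random parameter $\theta$. The parameter determines Bernoulli rewards and a deterministic policy $\sigma_\theta$ that is optimal for them at every state. The template has *advantage* $2\epsilon$ if, for every fixed policy $\pi$,
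$$\mathbb E_\theta[V_\theta^{\sigma_\theta}(s_1)-V_\theta^\pi(s_1)]\ge2\epsilon .$$

For a trajectory $\tau$, let $\Lambda_\tau(\theta)$ be the likelihood of its rewards, up to a factor independent of $\theta$. Let $\sigma^L$ be the restriction of $\sigma_\theta$ to the layers in $L$. The template has *$k$-leakage* $\kappa>0$ if, for every possible $\tau$ and every $|L|\le k$,
$$\mathrm{Var}\big(\mathbb E[\Lambda_\tau\mid\sigma^L]\big)\le\kappa\,(\mathbb E\Lambda_\tau)^2 .$$
Equivalently, the posterior law of $\sigma^L$ given $\tau$ is within $\chi^2$-divergence $\kappa$ of its prior.

**Gadgets and cascades.** A *gadget* is a layered MDP without rewards and with one start state. Its last state-action pair determines an *outcome* $o$. A random parameter $\theta$ determines a policy $\sigma_\theta$, a *mask* $M(o)\in[-1,1]$ and an *incentive* $\Psi(o)\in[-1,1]$. Let $\mu$ be the expected mask under $\sigma_\theta$, which is a function of $\theta$.

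A *cascade* runs $B\ge2$ copies of the gadget in sequence, with independent parameters. A subscript $b$ refers to copy $b$. The state records the current gadget state and the previous outcome. Fix $\lambda\le1/16$ and $\eta\le1/2$, and let $\lambda_b=\lambda\eta^{b-1}$. The last step of copy $b\ge2$ has mean reward $1/2+x_b$, where
$$x_b=\lambda_{b-1}\Psi_{b-1}(o_{b-1})M_b(o_b)+\mathbb I[b=B]\,\lambda_B\Psi_B(o_B).$$
We call the last summand the *bare term*. All other rewards are zero, and we pad with trivial layers up to horizon $H$.

Encode the observed rewards as signs $y_b$. Then
$$\Lambda_\tau=\prod_{b=2}^B(1+2y_bx_b)\in[3/4,\,1.3],\tag{1}$$
because $2\sum_b\lambda_b\le1/4$. The same range holds for every subproduct, with or without the bare term.

**The guessing gadget $G(d,q)$.** Let $q=|A|^m\ge2d+1$. The agent spells $d$ words of $m$ actions each, and the state is the sequence of actions played so far. The parameter consists of $d$ independent uniform target words. The policy $\sigma_\theta$ spells them regardless of the state.

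Let $\phi_i=1$ if the $i$-th word equals its target, and $\phi_i=-1/(q-1)$ otherwise. For any fixed word, $\phi_i$ has mean zero. Set
$$M=\prod_{i=1}^d\phi_i,\qquad\Psi=\frac1d\sum_{i=1}^d\phi_i,\qquad\eta=\frac d{q-1}.$$

**Theorem 1.** *Let $|A|\ge2$, $H\ge8$, $\epsilon\le1/32$ and $N\ge2^{16}$. There are deterministic dynamics of width at most $|A|H^2$ for which every learner that $\epsilon$-learns with at most $N^{1/6}$ calls of order one needs at least*
$$\frac{|A|^{2H}\ln N}{2000\,(|A|H)^4\,\epsilon^2}$$
*episodes. If $|A|\ge3$, width $|A|$ already forces $(|A|-1)^{2H-2}\ln N/(256\epsilon^2)$ episodes.*

**Analysis outline.** The first lemma turns a template into a lower bound. It gives each context its own parameter and hides the optimal policy among random decoys.

**Lemma 2.** *Suppose a template has advantage $2\epsilon$ and $k$-leakage $\kappa$, and let $N\ge2^{16}$. For its dynamics and a large enough $\mathcal C$, every learner that $\epsilon$-learns with at most $N^{1/6}/k$ calls of order $k$ needs more than $\ln N/(4\kappa)$ episodes.*

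The second lemma reduces optimality in a cascade to a condition on one gadget.

**Lemma 3.** *Fix the parameters of a cascade, and set $\Psi_0\equiv0$ and $\mu_{B+1}=1$. Suppose that for every $b$ and every value $t$ of $\Psi_{b-1}$, the policy $\sigma_{\theta_b}$ is optimal at every gadget state for the terminal payoff $tM_b+\eta\mu_{b+1}\Psi_b$. Then the concatenated policy $\sigma$ is optimal at every state of the cascade.*

**Lemma 4.** *A cascade of $G(d,q)$ is a template. For $d=1$ it has advantage $\lambda$ and $1$-leakage $16\lambda_B^2$.*

These lemmas give Theorem 1. The proofs are in Appendices A and B.

**Constant gap.** The cascade has ties and tiny reward differences. Neither is essential: we can make the deep signals rare instead of small (Appendix B.3).

**Theorem 5.** *Let $N\ge2^{16}$. There are deterministic dynamics with $W=|A|=10$ for which every learner that $\frac1{108}$-learns with at most $N^{1/6}$ calls of order one needs at least $9(4/3)^{H-1}\ln N$ episodes. This holds even if the instance is promised to have gap $1/48$.*

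**Matching upper bound.** Theorem 1 is tight up to $\mathrm{poly}(|A|,H)$ (Appendix E).

**Proposition 6.** *PSDP $\epsilon$-learns with $H$ classification calls and $O(H^3|A|^{2H}\epsilon^{-2}\ln(NH))$ episodes, even for unknown context-dependent dynamics.*

## 5 Multi-Layer Oracles

We now let the oracle optimize any $k$ layers jointly. A guessing gadget that resists such an oracle must remember more than $k$ actions, so its width is exponential in $k$. We need a different gadget.

**Our approach.** The agent walks past $n$ gates and may stop at one of them, so only the stopping position has to be remembered. The optimal policy stops at the gates of a hidden set $Z$, and the mask is large at the first gate of $Z$. Inspecting a small fraction of the gates can show that $j\in Z$, but says little about whether $j$ comes first. We cancel the remaining correlation with small mask values at the later gates of $Z$. These values vary slowly, so a small incentive keeps the policy optimal.

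**The stopping gadget.** Let
$$\Gamma=\lceil1+\ln H\rceil,\qquad\ell=\Big\lfloor\tfrac1{13}\big(H/(k\Gamma)\big)^{1/4}\Big\rfloor,$$
$$K=512\ell^3\Gamma,\qquad n=44kK,\qquad D=16\Gamma(\ell+\Gamma).$$
The first step moves to one of $D$ tracks uniformly at random. At each gate $j\in[n]$ the agent stops or continues. After a stop, the state carries the track and the gate to the end of the gadget. The outcome consists of the track and the stopping gate, or $\infty$ if the agent never stops.

Each track has an independent nonempty set $Z\subseteq[n]$ with law
$$\mathbb P[Z=X]=\frac1{\mathsf H_n}\int_0^1p^{|X|-1}(1-p)^{n-|X|}\,dp,\tag{2}$$
where $\mathsf H_n=\int_0^1\frac{1-(1-p)^n}{p}\,dp$ is the harmonic number. This is the law of one feature in the Indian buffet process (Griffiths and Ghahramani, 2011). The policy $\sigma_\theta$ stops at gate $j$ if and only if $j\in Z$. It plays a fixed action at the start state and after a stop.

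For $j\in Z$, its *rank* is $\rho(j)=|Z\cap[j-1]|$. With $w$ from Lemma 8 below, the mask on the chosen track is
$$M(j)=\mathbb I[j\in Z,\ j>n/2]\;w(\rho(j)).$$
Let $z_0,\dots,z_{|Z|-1}$ be the masks of the gates of $Z$ in order, and let $z_{|Z|}=0$. The incentive is $1$ at the first gate of $Z$ and $0$ outside $Z$. At the gate of rank $\rho\ge1$ it is
$$8\Gamma\sum_{\rho\le i<|Z|}(z_{i+1}-z_i)_+ .$$

We cascade $B=\ell$ copies with $\lambda=1/16$ and $\eta=1/2$. This uses $\ell(n+1)\le23040\,k\ell^4\Gamma\le H$ layers. In particular, $\mathsf H_n\le\Gamma$.

Let $\mathcal G$ be the event that $\mu_b\ge1/(4\Gamma)$ for all $b$. Outside $\mathcal G$ we replace every $x_b$ by zero.

**Theorem 7.** *Let $\ell\ge3$, $N\ge2^{16}$ and $\epsilon=1/(128\Gamma)$. There are dynamics with two actions and width at most $(32\Gamma^2H)^2$ for which every learner that $\epsilon$-learns with at most $N^{1/6}/k$ calls of order $k$ needs at least $2^\ell\ln N/(12\ell)$ episodes.*

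Take $N=2^H$ and $k=o(H/\log^5H)$. Then $\ell=\omega(\log H)$, so episodes and oracle calls cannot both be polynomial in $|S|$, $H$, $1/\epsilon$ and $\ln|\Pi|$.

**Analysis outline.** We first construct weights that cancel every low-degree polynomial.

**Lemma 8.** *Let $\beta=16\ell^2/K$. There is a function $w$ on the nonnegative integers such that:*

1. *$w(0)=1$ and $w(\rho)=0$ for $\rho>K$;*
2. *on $\{1,\dots,K\}$, $w$ equals a polynomial of degree at most $\ell$ that is bounded in absolute value by $\beta$ on $[0,K]$;*
3. *$\sum_\rho w(\rho)p(\rho)=0$ for every polynomial $p$ of degree at most $\ell$;*
4. *$\sum_\rho|w(\rho)|\le5\ell$.*

Under (2), the probability that given gates lie in $Z$ and that $j$ has rank $\rho$ is a polynomial in $\rho$. This makes the mask nearly invisible from $k$ layers.

**Lemma 9.** *For every gate $j$ we have $\mathbb E[M(j)]=0$. For every set $L$ of at most $k$ gates,*
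$$\mathbb E\big|\mathbb E[M(j)\mid Z\cap L]\big|\le5\ell\,2^{-\ell}.$$

**Lemma 10.** *The cascade above is a template with advantage $1/(64\Gamma)$ and $k$-leakage $3\ell\,2^{-\ell}$.*

The width is at most $D^2(n+1)^2\le(32\Gamma^2H)^2$, so Lemmas 2 and 10 give Theorem 7. The proofs are in Appendix C.

**Upper bound.** A constant fraction of the layers is enough (Appendix E). The case $k=H$ shows that all instances in this paper have polynomial sample complexity.

**Proposition 11.** *For known context-free dynamics of width $W\ge2$, one can $\epsilon$-learn with $\lceil H/k\rceil$ calls of order $k$ and $O\big(W^{2\lceil H/k\rceil}|S|^2|A|^2H\epsilon^{-2}\ln(2N)\big)$ episodes.*

## 6 Explicit Policy Classes

We now drop the oracle and give the learner the class itself.

**Sparse parities.** In the $d$-sparse parity problem, each sample is a uniform point of $\{0,1\}^n$. Its label is the parity of $d$ unknown coordinates, flipped with probability $1/4$. The task is to find these coordinates with probability $2/3$. Known algorithms take time $n^{\Omega(d)}$; see Valiant (2015). We need only the following weak form of hardness.

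**Assumption 12.** *There is no constant $C$ such that, for every $d$, the $d$-sparse parity problem can be solved in time $O_d(n^C)$.*

**Theorem 13.** *Consider realizable instances with $A=\{0,1\}$, known deterministic context-free dynamics, contexts uniform on $\{0,1\}^{H\times n}$, and*
$$\Pi_h=\{(c,s)\mapsto c_{h,j}:j\in[n]\}.$$
*Under Assumption 12, no algorithm $\frac1{32}$-learns these instances in time $f(W)\,\mathrm{poly}(n,H)$, for any function $f$. The algorithm may output any policy that can be evaluated within this time.*

**Analysis outline.** The mask of $G(d,q)$ is an average of parities of the $d$ target words, so one sparse-parity sample can simulate it. We drop the bare term and then replace the rewards by fair coins, one copy at a time from the last to the first. Appendix D gives the proof.

## 7 Discussion

For contextual bandits, a class of rewards and a class of policies both lead to efficient reductions. For CMDPs, realizability of the policy class is not enough, already in the simplest setting of Levy and Mansour (2022). The proofs use two features of the model: the context persists through the episode, and it is unlikely to be seen twice.

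Our bounds for oracles of order $k$ locate the threshold for polynomial reductions up to a polylogarithmic factor. They do not determine the rate below that threshold: the exponent lies between roughly $(H/k)^{1/4}$ and $H/k$. It is also open to characterize the fixed dynamics for which classification does suffice.

## Appendix A. Basic Lemmas

### A.1 Proof of Lemma 2

Consider a learner with at most $T\le\ln N/(4\kappa)$ episodes and at most $Q\le N^{1/6}/k$ calls.

**The random instance.** Let $\mathcal D$ be uniform on $\mathcal C$. Give each context the rewards of an independent parameter $\theta(c)$, and let $\pi^1(c,\cdot)=\sigma_{\theta(c)}$. Let the *decoys* $\pi^2,\dots,\pi^N$ and one further policy $\pi^0$ be independent copies of $\pi^1$. Set $\Pi_h=\{\pi_h^1,\dots,\pi_h^N\}$. Every such instance is realizable. Below, $o(1)$ refers to $|\mathcal C|\to\infty$ and is uniform over learners.

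**The ideal run.** In the *ideal run* the learner faces the same environment, but the oracle uses only the decoys. Call a policy *pivotal* for a call if adding its components to the decoy classes changes the answer. For a call on layers $L$, this depends only on the policy's restriction to $L$. With shared randomness, the real and ideal runs coincide unless $\pi^1$ is pivotal for some ideal call.

**An independent policy is rarely pivotal.** Consider a third run in the same environment, whose oracle uses $\pi^0,\pi^2,\dots,\pi^N$. Say that one of these policies is *exposed* if some answer contains a component that belongs to it alone.

At most $kQ$ policies are exposed. The $N$ policies are i.i.d. and independent of the environment, and the oracle treats them symmetrically. So $\pi^0$ is exposed with probability at most $kQ/N$. The first ideal call for which $\pi^0$ is pivotal exposes it in the third run. Hence
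$$\mathbb P[\pi^0\text{ is pivotal for some ideal call}]\le kQ/N .$$

**The optimal policy is rarely pivotal.** Let $\mathcal F$ consist of the decoys, the learner's random bits and the entire ideal run. With probability $1-o(1)$, no context repeats. On that event the likelihood factors over contexts, so the parameters $\theta(c)$ are independent given $\mathcal F$. A visited context has the posterior law given its trajectory, and any other context has the prior law.

Fix the $i$-th call. It and its set of layers $L$ are determined by $\mathcal F$. Given $\mathcal F$, the restriction of $\pi^1$ to $L$ has a density with respect to that of $\pi^0$. The second moment of this density is at most $(1+\kappa)^T\le N^{1/4}$. By Cauchy–Schwarz,
$$\mathbb P[\pi^1\text{ pivotal for call }i\mid\mathcal F]\le N^{1/8}\,\mathbb P[\pi^0\text{ pivotal for call }i\mid\mathcal F]^{1/2}.$$
By Jensen's inequality and a union bound, the two runs differ with probability at most
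$$QN^{1/8}\sqrt{kQ/N}+o(1)\le N^{-1/8}+o(1)\le\tfrac14+o(1).$$

**The ideal output is poor.** Given $\mathcal F$, the ideal output is fixed. Its losses on unvisited contexts are independent, lie in $[0,H]$ and have means at least $2\epsilon$. Its losses on visited contexts are nonnegative. By Hoeffding's inequality, its average loss exceeds $\epsilon$ with probability $1-o(1)$.

Thus the real run fails with probability at least $3/4-o(1)$, and the same holds for some fixed instance. ∎

### A.2 Proof of Lemma 3

For $b<B$, the value of $\sigma$ at the start of copy $b+1$ with previous outcome $o$ is $\lambda_b\mu_{b+1}\Psi_b(o)$ plus a quantity independent of $o$. For $b=B$, the bare term plays the same role.

Suppose $\sigma$ is followed after copy $b$. Then, up to an additive constant, the expected return from within copy $b$ is the expectation of
$$\frac{\lambda_b}{\eta}\big(tM_b(o_b)+\eta\mu_{b+1}\Psi_b(o_b)\big),\qquad t=\Psi_{b-1}(o_{b-1}).$$
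By assumption, no single-step deviation from $\sigma$ increases it. Hence $V^\sigma$ satisfies the Bellman optimality equations. ∎

## Appendix B. Single-Layer Oracles

### B.1 Proof of Lemma 4

**Optimality.** Here $\mu=1$. The interval $[-\frac1{q-1},1]$ contains all values of $\phi_i$ and $\Psi$, and is closed under multiplication.

Consider a deviation inside word $i$, with all later words correct. Up to an additive constant, the payoff in Lemma 3 is
$$\phi_i\Big(t\prod_{i'<i}\phi_{i'}+\frac1{q-1}\Big).$$
The bracket is nonnegative. Whatever prefix of word $i$ has been played, continuing with the target's actions maximizes $\phi_i$. So no single-step deviation helps, and Lemma 3 applies.

**Advantage.** Let $d=1$, and write $\phi_b$ for the signal of copy $b$. Then
$$\sum_bx_b=\sum_{b=2}^B\lambda_{b-1}\phi_{b-1}\phi_b+\lambda_B\phi_B .$$
This is at least $\lambda$ under $\sigma$, and has mean zero under any fixed policy.

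**Leakage.** Fix $\tau$ and expand (1) without the bare term. Each nonconstant monomial is a multiple of $\prod_{b\in I}\phi_{b-1}\phi_b$ for a nonempty $I$. The two distinct signals $\phi_{\min I-1}$ and $\phi_{\max I}$ each appear exactly once.

One layer of $\sigma$ depends on only one copy. After conditioning on it, at least one of these two signals is still independent of the others and has mean zero. So the monomial has conditional mean zero.

Restoring the bare term changes $\Lambda_\tau$ by at most $2\cdot1.3\,\lambda_B\le3\lambda_B$. Therefore $|\mathbb E[\Lambda_\tau\mid\sigma^L]-1|\le3\lambda_B$. Since $\mathbb E\Lambda_\tau\ge3/4$, the leakage is at most $16\lambda_B^2$. ∎

### B.2 Proof of Theorem 1

Cascade $B=\lfloor H/m\rfloor$ copies of $G(1,q)$ with $\lambda=2\epsilon$. The width is at most $q|A|^{m-1}$. Lemmas 2 and 4 give the lower bound
$$\frac{(q-1)^{2(B-1)}\ln N}{256\,\epsilon^2}.$$
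Taking $m=1$ proves the second claim.

For the first claim, take the least $m$ with $q=|A|^m\ge H+1$. Then $|A|^{m-1}\le H$ and $q\le|A|H$. Also $B\ge2$, because $H\ge8$. Finally, $q^{B+1}\ge|A|^H$, so
$$(q-1)^{B-1}\ge q^{B-1}\Big(1-\frac1{H+1}\Big)^H\ge\frac{|A|^H}{e\,q^2}.$$
The claim follows since $256e^2<2000$. ∎

### B.3 Proof of Theorem 5

**The template.** Let $A=\{0,\dots,9\}$, and let the state be the previous action. Draw the following variables independently.

- For each $h$, $j_h$ is uniform on $\{1,\dots,9\}$.
- For each $h<H$, $(u_h,v_h)$ equals $(1,0)$, $(-1,2)$ or $(1,4)$, with probabilities $\frac14,\frac12,\frac14$.

Set $(u_H,v_H)=(1,0)$, $v_0=0$ and $\phi_0\equiv0$. Then $u_h+v_h\ge1$ always, and $\mathbb E u_h=\mathbb E u_hv_h=0$ for $h<H$.

Let $z_h=\prod_{1\le i<h}\mathbb I[v_i>0]$. Let $\phi_h(j_h)=1$ and $\phi_h(0)=0$, and let $\phi_h(a)=-1/8$ for the other actions. Thus $\mathbb E\phi_h(a)=0$ for every $a$. The mean reward at layer $h$ is
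$$\frac12+\frac{x_h+\frac14\mathbb I[a_h=0]}{12},\qquad x_h=z_h\phi_h(a_h)\big(u_h+v_{h-1}\phi_{h-1}(a_{h-1})\big).$$
It lies in $[0,1]$ because $|x_h|\le5$. The policy $\sigma$ plays $J_h=z_hj_h$ at layer $h$.

**Optimality and advantage.** The value of $\sigma$ at layer $h+1$ depends on the state $a$ only through $z_hv_h\phi_h(a)/12$. So, up to a term independent of $a$,
$$12\,Q^\sigma(s,a)=z_h\phi_h(a)\big(u_h+v_h+v_{h-1}\phi_{h-1}(s)\big)+\tfrac14\mathbb I[a=0].$$
The bracket is at least $1-4/8=1/2$. Whether $z_h$ is $0$ or $1$, the action $J_h$ exceeds every other action by at least $1/4$ in this expression. Hence $\sigma$ is optimal everywhere, with gap $1/48$.

A fixed policy misses $J_1=j_1$ with probability at least $8/9$. So the advantage is at least $1/54$.

**Leakage.** Since $x_h=0$ when $a_h=0$, we may take $\Lambda_\tau=\prod_h(1+y_hx_h/6)$. Fix a layer $h$, a function $g$ and a nonempty set $I$. We evaluate $\mathbb E[g(J_h)\prod_{i\in I}x_i]$ in three cases.

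1. *$\max I\ne h$.* The variable $j_{\max I}$ appears only in one mean-zero factor, so the expectation vanishes.
2. *$\max I=h$ and $i=\min I<h$.* The product contains $z_h$, so we may replace $J_h$ by $j_h$. Averaging over $j_{i-1}$ removes the second summand of $x_i$. Averaging over $j_i$ then removes every term that lacks the factor $v_i\phi_i(a_i)$ from $x_{i+1}$. The remaining terms depend on $(u_i,v_i)$ only through $u_iv_i\mathbb I[v_i>0]=u_iv_i$, which has mean zero.
3. *$I=\{h\}$.* Averaging over $j_{h-1}$ leaves $g(J_h)z_h\phi_h(a_h)u_h$. This has mean zero unless $h=H$.

Thus $\mathbb E[\Lambda_\tau\mid J_h]=1$ for $h<H$, and
$$\mathbb E[\Lambda_\tau\mid J_H]=1+y_Hz_H\phi_H(a_H)/6 .$$
The leakage is at most $\mathbb P[z_H=1]/36=(3/4)^{H-1}/36$. Lemma 2 completes the proof, since every instance it constructs from this template has gap $1/48$. ∎

## Appendix C. Multi-Layer Oracles

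### C.1 Proof of Lemma 8

Equip the polynomials of degree at most $\ell$ with the inner product $\langle p_1,p_2\rangle=\sum_{\rho=1}^Kp_1(\rho)p_2(\rho)$. Let $\|p\|_\infty$ be the maximum of $|p|$ on $[0,K]$.

Markov's polynomial inequality gives $\|p'\|_\infty\le(2\ell^2/K)\|p\|_\infty$. Hence $|p|\ge\|p\|_\infty/2$ on a subinterval of integer length $K/(4\ell^2)$. That subinterval contains at least this many points of $\{1,\dots,K\}$. It follows that $\|p\|_\infty^2\le\beta\|p\|_2^2$.

Let $g$ represent evaluation at zero, so that $\langle g,p\rangle=p(0)$ for all $p$. Then
$$\|g\|_2^2=g(0)\le\sqrt\beta\,\|g\|_2 .$$
Therefore $\|g\|_2\le\sqrt\beta$ and $\|g\|_\infty\le\beta$. Also $\sum_{\rho=1}^K|g(\rho)|\le\sqrt{K\beta}=4\ell$. Set $w(0)=1$, $w=-g$ on $\{1,\dots,K\}$, and $w=0$ beyond $K$. ∎

### C.2 Proof of Lemma 9

We may assume $j>n/2$, so that $K\le j-1$. Fix $I\subseteq L$, and write
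$$u=|I|,\qquad t=|I\cup\{j\}|\in\{u,u+1\},\qquad i=|I\cap[j-1]|\le t-1 .$$
For $i\le\rho\le j-1$, equation (2) and the beta integral give
$$\begin{aligned}\mathbb P[I\cup\{j\}\subseteq Z,\ \rho(j)=\rho]&=\frac1{\mathsf H_n}\binom{j-1-i}{\rho-i}\int_0^1p^{t+\rho-i-1}(1-p)^{j-1-\rho}\,dp\\&=\frac1{\mathsf H_n}\,\frac{(j-1-i)!}{(j-1-i+t)!}\,\prod_{a=1}^{t-1}(\rho-i+a).\end{aligned}\tag{3}$$
The last expression is also valid for $0\le\rho<i$, where the factor with $a=i-\rho$ vanishes.

So (3) is a polynomial in $\rho$ of degree $t-1\le u$. By Lemma 8,
$$\mathbb E\big[M(j)\,\mathbb I[I\subseteq Z]\big]=0\qquad\text{whenever }u\le\ell .$$
The case $I=\emptyset$ is the first claim.

Now let $\ell<u\le k$. We have $j-i\ge n/4$ and $K+u\le n/4$. For $\rho\le K$, expression (3) is therefore at most
$$(4/n)^t(K+u)^{t-1}\le\big(4(K+u)/n\big)^u .$$
Expand each indicator $\mathbb I[Z\cap L=I_0]$ by inclusion–exclusion. Using $\binom ku\le(ek/u)^u$ and $(K+u)/u\le K$, we obtain
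$$\begin{aligned}\mathbb E\big|\mathbb E[M(j)\mid Z\cap L]\big|&\le\sum_{I\subseteq L}2^{|I|}\,\Big|\mathbb E\big[M(j)\,\mathbb I[I\subseteq Z]\big]\Big|\\&\le5\ell\sum_{u>\ell}\Big(\frac{8ekK}{n}\Big)^u\le5\ell\,2^{-\ell}.\qquad\blacksquare\end{aligned}$$

### C.3 Proof of Lemma 10

**Good event.** Under $\sigma_\theta$ the agent stops at $\min Z$. So $\mu_b$ is the fraction of tracks in copy $b$ with $\min Z>n/2$. By (3) with $I=\emptyset$ and $\rho=0$,
$$\mathbb E\mu_b=\sum_{j>n/2}\frac1{j\,\mathsf H_n}\ge\frac1{2\Gamma}.$$
The multiplicative Chernoff bound and a union bound give
$$\mathbb P[\overline{\mathcal G}]\le\ell e^{-D/(16\Gamma)}=\ell e^{-\ell-\Gamma}\le\frac1{16\Gamma}.$$
The last step uses $\ell\ge3$ and $\Gamma e^{-\Gamma}\le1/e$.

**Optimality.** The sequence $z_0,\dots,z_{|Z|}$ consists of zeros, then consecutive values of $w$, then zero. We bound its total upward movement.

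A step from $z_0=1$ goes down. The polynomial part of $w$ has at most $\ell$ monotone pieces, and so contributes at most $2\ell\beta$. Entering and leaving that part contribute at most $\beta$ each. Hence
$$\sum_i(z_{i+1}-z_i)_+\le4\ell\beta=\frac1{8\Gamma}.$$
Thus $\Psi\in[0,1]$. Let $\psi_\rho$ be the incentive at rank $\rho$, with $\psi_{|Z|}=0$. For every $0\le\rho<|Z|$,
$$\psi_\rho-\psi_{\rho+1}\ge8\Gamma(z_{\rho+1}-z_\rho)_+ .$$

On $\mathcal G$ we have $\eta\mu_{b+1}\ge1/(8\Gamma)$. So for every $t\in[0,1]$, the payoff $tz_\rho+\eta\mu_{b+1}\psi_\rho$ is nonincreasing in $\rho$ and ends at zero. Outcomes outside $Z$ pay zero. From any gate it is therefore optimal to stop at the next element of $Z$, and Lemma 3 applies. Outside $\mathcal G$ every policy is optimal.

**Advantage.** First ignore the modification outside $\mathcal G$. Under $\sigma$ every incentive equals $1$, so
$$\mathbb E\sum_bx_b\ge\lambda\,\mathbb E\mu_2+\lambda_B\ge\frac\lambda{2\Gamma}+\lambda_B .$$
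Under a fixed policy the outcomes are independent of the parameters. Lemma 9 then gives $\mathbb E\sum_bx_b\le\lambda_B$.

The two values always differ by at most $4\lambda$. So the modification changes their expected difference by at most $4\lambda\,\mathbb P[\overline{\mathcal G}]\le\lambda/(4\Gamma)$. The advantage is at least $\lambda/(4\Gamma)=1/(64\Gamma)$.

**Leakage.** Fix $\tau$ and $|L|\le k$. Let $\Lambda'$ be the product (1) without the bare term and without the modification outside $\mathcal G$. Writing $\zeta_b=2y_b\lambda_{b-1}\Psi_{b-1}M_b$, we have
$$\Lambda'-1=\sum_{b=2}^B\zeta_b\prod_{2\le b'<b}(1+\zeta_{b'}).$$
In the $b$-th summand, only $M_b$ depends on copy $b$. Copies and tracks remain independent given $\sigma^L$, which reveals at most $k$ gates of each set $Z$. By Lemma 9,
$$\mathbb E\big|\mathbb E[\Lambda'\mid\sigma^L]-1\big|\le1.3\cdot\tfrac14\cdot5\ell\,2^{-\ell}.$$

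The bare term adds at most $2.6\lambda_B=0.325\cdot2^{-\ell}$, and the modification adds at most $0.3\,\mathbb P[\overline{\mathcal G}]$. Hence $Y=\mathbb E[\Lambda_\tau\mid\sigma^L]$ satisfies $\mathbb E|Y-1|\le3\ell\,2^{-\ell}$. By (1),
$$\frac{\mathrm{Var}(Y)}{(\mathbb EY)^2}\le\frac{16}9\cdot0.3\cdot\mathbb E|Y-1|\le3\ell\,2^{-\ell}.\qquad\blacksquare$$

## Appendix D. Explicit Policy Classes

We prove Theorem 13. Suppose such a learner exists, and fix $d$.

**The instance.** Let $q=2^m$ be the least power of two with $q\ge2d+1$. Cascade $B=\lceil\ln^2n\rceil$ copies of $G(d,q)$ with $\lambda=1/16$. Then $H=dmB$ and $W\le q^{2d}$. So the learner runs in time $O_d(n^C)$, with $C$ independent of $d$. We always cut it off at this time.

The $m$ rows of the context that belong to word $i$ of copy $b$ form $n$ column vectors $c_{b,i,1},\dots,c_{b,i,n}\in\mathbb F_2^m$. Choose independent uniform secret indices $j_{b,i}\in[n]$, and let the target word be $c_{b,i,j_{b,i}}$. By Lemma 4, the instance is realizable.

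**The test.** Under the optimal policy, every summand of every $x_b$ attains its maximum. So under a $\frac1{32}$-optimal policy, the reward of copy 2 has mean at least $\frac12+\frac1{16}-\frac1{32}=\frac12+\frac1{32}$.

Run the learner, and then run its output for a large constant number of episodes. Accept if the average reward of copy 2 exceeds $\frac12+\frac1{64}$. This test accepts with probability at least $0.65$ on the real instance. It accepts with probability at most $0.01$ when every $x_b$ is zero.

**Hybrids.** In *world $b$*, drop the bare term and set $x_{b'}=0$ for all $b'>b$. World $B$ differs from the real experiment by $O_d(n^C)\lambda_B=o(1)$ in total variation. In world 1 every $x_b$ is zero. Hence, for uniform $b\in\{2,\dots,B\}$ and large $n$, the test distinguishes world $b$ from world $b-1$ with advantage at least $1/(2B)$.

**Simulating a hybrid.** Suppose we receive samples $(X,y)$ with $X$ uniform on $\{0,1\}^{d\times n}$. There are two cases.

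- In the *planted case*, $y$ equals $(-1)^{\sum_iX_{i,j_i}}$, flipped with probability $1/4$. The secret $(j_1,\dots,j_d)$ is uniform.
- In the *null case*, $y$ is an independent fair sign.

We draw the secret indices of copies $1,\dots,b-1$ ourselves, which lets us simulate their rewards. Later copies give fair coins. All context rows outside copy $b$ are drawn uniformly.

For copy $b$, each episode uses one fresh sample $(X,y)$. Draw independent uniform nonzero vectors $u_1,\dots,u_d\in\mathbb F_2^m$. Draw each $c_{b,i,j}$ uniformly subject to $\langle u_i,c_{b,i,j}\rangle=X_{i,j}$. The resulting context is uniform and independent of $u$.

When the agent has spelled the words $a_1,\dots,a_d$ of copy $b$, set
$$\xi=y\,(-1)^{\sum_i\langle u_i,a_i\rangle},$$
and give a Bernoulli reward with mean $\frac12+2\lambda_{b-1}\Psi_{b-1}\xi$.

The context and the words are independent of $u$ and of the label noise. The average of $(-1)^{\langle u,v\rangle}$ over nonzero $u$ is $1$ if $v=0$, and $-1/(q-1)$ otherwise. So in the planted case $\xi$ has conditional mean $M_b/2$, with $j_{b,i}=j_i$. This simulates world $b$ exactly. The null case simulates world $b-1$ exactly.

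**Recovering a parity.** The remaining steps are standard. Given a $d$-sparse parity instance, assign each variable $j$ a random row and place it in column $j$ of that row. Fill the other cells of each sample with fresh random bits. With probability $d!/d^d$, the relevant variables occupy distinct rows. Suppose they do.

Permuting each row at random makes the secret uniform. Repeat the distinguisher $O(B^2\ln n)$ times with fresh permutations and samples, and compare its acceptance rate with its rate on fair labels. This separates the planted and null cases with error at most $n^{-2}$, for any fixed secret.

Resampling one cell in every sample produces the null case if that cell is relevant, and changes nothing otherwise. So $dn$ such tests recover the secret. Try $O_d(1)$ row assignments, and check each candidate on fresh samples. The total time is $O_d(n^{C'})$ with $C'$ independent of $d$, contradicting Assumption 12. ∎

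## Appendix E. Upper Bounds

In both proofs let $g(c,s)=V_c^\star(s)-V_c^{\widehat\pi}(s)\ge0$, with $g=0$ after layer $H$.

### E.1 Proof of Proposition 6

For $h=H,\dots,1$, collect $T_0$ episodes that act uniformly in layers $1,\dots,h$ and follow $\widehat\pi$ afterwards. Let $R$ be the return from layer $h$ on. Choose $\widehat\pi_h\in\Pi_h$ to maximize the empirical mean of $|A|\,\mathbb I[\pi_h(c,s_h)=a_h]\,R$. This is one classification call.

Let $\mathbb E_h$ denote expectation over $(c,s_h)$ under uniform play. By Hoeffding's inequality, with probability $2/3$ every such empirical mean is within
$$\gamma=|A|H\sqrt{\ln(6NH)/(2T_0)}$$
of $\mathbb E_hQ_c^{\widehat\pi}(s_h,\pi_h(c,s_h))$. Comparing $\widehat\pi_h$ with $\pi_h^\star$ gives
$$\mathbb E_hg\le2\gamma+\mathbb E_h\big[(Q_c^\star-Q_c^{\widehat\pi})(s_h,\pi_h^\star(c,s_h))\big]\le2\gamma+|A|\,\mathbb E_{h+1}g .$$
Hence $\mathbb E_1g\le4\gamma|A|^{H-1}$. This is at most $\epsilon$ once $T_0\ge8H^2|A|^{2H}\epsilon^{-2}\ln(6NH)$. ∎

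### E.2 Proof of Proposition 11

Let $p_s$ be the largest probability of reaching $s$, and discard states with $p_s=0$. In each of $T$ episodes, choose $(s,a)$ uniformly, reach $s$ with probability $p_s$, and play $a$ there. If $s$ is reached, let $\widehat r(s,a)$ be the observed reward times $|S||A|/p_s$. All other entries of $\widehat r$ are zero. Then $\mathbb E[\widehat r\mid c]=r^c$.

Define $\Phi_h(\pi)=\mathbb E_c\sum_{s\in S_h}p_sV_c^\pi(s)$, and estimate it by substituting $\widehat r$ for $r^c$ in each episode. For every policy, context and pair of states,
$$p_s\,\mathbb P^\pi[\text{reach }s'\text{ from }s]\le p_{s'}.\tag{4}$$
So each episode's estimate lies in $[0,W|S||A|]$. With probability $2/3$, the averaged estimates for all $h$ and all $\pi\in\Pi$ have error at most
$$\gamma=W|S||A|\sqrt{\ln(6HN^H)/(2T)} .$$

Split the layers into $\lceil H/k\rceil$ consecutive blocks of length at most $k$, and process them backwards. For the block that starts at layer $h$, one oracle call maximizes the estimate of $\Phi_h$ with the later blocks fixed.

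Let $h'$ be the first layer of the next block, and let $e_h=\Phi_h(\pi^\star)-\Phi_h(\widehat\pi)$, with $e_{H+1}=0$. Compare $\widehat\pi$ with the policy that follows $\pi^\star$ in this block and $\widehat\pi$ afterwards. By (4) and $g\ge0$,
$$e_h\le2\gamma+\mathbb E_c\sum_{s\in S_h}\sum_{s'\in S_{h'}}p_s\,\mathbb P^{\pi^\star}[\text{reach }s'\text{ from }s]\,g(c,s')\le2\gamma+We_{h'} .$$
Thus the suboptimality is $e_1\le4\gamma W^{\lceil H/k\rceil-1}$, which is at most $\epsilon$ for the stated number of episodes. ∎
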